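# Exact Step-Size Conditions for Ergodic Feasibility of the Distributed Stochastic Dual Subgradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed stochastic dual subgradient method is known to satisfy its coupling constraints in time average when the step-sizes $\alpha_t$ are nonincreasing, nonsummable and square summable, and $t\alpha_t\to\infty$. We determine how far this result extends for i.i.d. data, finitely many bounded coupling constraints, a fixed connected network and deterministic, positive, nonincreasing step-sizes. Time averages are almost surely asymptotically feasible on all feasible problems if and only if $\sum_t\alpha_t=\infty$ and $\sum_s\exp(-c(\alpha_s+\dots+\alpha_{2s})/\alpha_s)<\infty$ for every $c>0$. A strictly weaker condition characterizes feasibility in probability. In particular, $t\alpha_t\to\infty$ can be relaxed in the known result to $\liminf t^{3/2}\alpha_t>0$, but to no lower bound of smaller order. Necessity follows from a convex example with a single coupling constraint.**

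***Index Terms*— Optimization algorithms, Stochastic approximation, Distributed control**

## I. Introduction

In stochastic constraint-coupled optimization, a network of agents reacts to a random environment while respecting a shared budget on average. Dual methods let the agents act while they are still learning the price of the budget. Every action consumes resources, so the quantity to control is the *unweighted* time average of the constraint values. We ask which step-sizes make this average asymptotically feasible.

**Literature.** Ribeiro [2] proved almost sure ergodic feasibility for a centralized method with constant step-size. Camisa, Notarnicola and Notarstefano [1, Theorem 4.3] proved it for a distributed method with nonincreasing Robbins–Monro step-sizes satisfying $t\alpha_t\to\infty$. Their telescoping argument bounds the violation by $O(1/(T\alpha_T))$. The same quantity appears in online conformal prediction [3] and gradient equilibrium [4], where the data may be adversarial.

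For deterministic problems, the primal recovery conditions of [5]–[7] cover uniform averages only when $t\alpha_t$ is bounded away from zero. Oscillation compensation results [8], [9] allow general vanishing step-sizes, but they weight each iteration by its step-size. We know of no earlier necessary and sufficient condition for unweighted averages in the stochastic setting.

**Contributions.** Among deterministic nonincreasing step-sizes, we characterize those that give ergodic feasibility on all feasible problems with i.i.d. data and bounded constraint functions, both almost surely and in probability. The criteria do not depend on the connected network or on the finite number of constraints. Sufficiency requires neither convexity, Slater's condition nor square summability. Under the other step-size assumptions of [1], the sharp lower bound on $\alpha_t$ has order $t^{-3/2}$.

Telescoping gives no information when $T\alpha_T\to0$. We replace it by a geometric lemma which says that, in finite dimension, an approximate subgradient flow cannot gain speed by accumulating small errors over many time scales. The lemma uses the evolution variational inequality [10] with comparison points on the trajectory, as in last-iterate analysis [11]. Its counting of directions is in the spirit of work on self-contracted curves [12]. The form of our series recalls the condition $\sum_t e^{-c/\alpha_t}<\infty$ of stochastic approximation [13].

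**Organization.** Section II gives the set-up and a motivating schedule. Section III states the criteria and their consequences. Sufficiency is proved in Section IV and necessity in Section V.

## II. Stochastic Constraint-Coupled Optimization

### A. Problem Set-up

As in [1], $N$ agents seek measurable policies $\chi_i:\mathcal W\to X_i$ solving

$$
\min\ \sum_{i=1}^N\mathbb E[f_i(\chi_i(\mathrm w);\mathrm w)]\quad\text{subj. to}\quad\sum_{i=1}^N\mathbb E[g_i(\chi_i(\mathrm w);\mathrm w)]\le0. \tag{1}
$$

Here $\mathrm w$ is a random vector in $\mathcal W$ and $g_i$ takes values in $\mathbb R^p$. The optimal cost is $f^\star$. Given i.i.d. copies $w^t$ of $\mathrm w$ and initial multipliers $\mu_i^0\ge0$, the algorithm of [1] is

$$
\begin{aligned}
v_i^t&=\textstyle\sum_j a_{ij}\mu_j^t,\\
x_i^t&\in\operatorname*{argmin}_{x\in X_i}\ \{f_i(x;w^t)+(v_i^t)^\top g_i(x;w^t)\},\\
\mu_i^{t+1}&=[v_i^t+\alpha_tg_i^t]_+,\qquad g_i^t\triangleq g_i(x_i^t;w^t).
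\end{aligned}\tag{2}
$$

*Assumption 2.1:* Problem (1) is feasible. Each $X_i$ is compact, $f_i$ and $g_i$ are continuous, $g_i$ is bounded, and $\max_{x\in X_i}|f_i(x;\mathrm w)|$ is integrable. □

*Assumption 2.2:* The matrix $(a_{ij})$ is doubly stochastic. It is positive on the diagonal and on the edges of a connected undirected graph, and zero elsewhere. □

*Assumption 2.3:* The sequence $\{\alpha_t\}_{t\ge0}$ is deterministic, positive and nonincreasing. □

These assumptions hold throughout. Assumption 2.2 implies $\sigma\triangleq\|(a_{ij})-\mathbf 1\mathbf 1^\top/N\|_2<1$.

An *instance* consists of a problem, a network, initial multipliers and a measurable nonanticipative rule for selecting minimizers in (2). The ergodic violation is

$$
V_T\triangleq\Big\|\Big[\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^N g_i^t\Big]_+\Big\|.
$$

We write $\mathcal F^t$ for the $\sigma$-field generated by $w^0,\dots,w^{t-1}$. Let $q_i(\mu;w)=\min_{x\in X_i}\{f_i(x;w)+\mu^\top g_i(x;w)\}$ and $\bar q_i(\mu)=\mathbb E[q_i(\mu;\mathrm w)]$. The dual function is $q=\sum_i\bar q_i$, and weak duality gives $q^\star\triangleq\sup_{\mu\ge0}q(\mu)\le f^\star$.

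### B. Motivating Example: Step-Sizes Updated in Epochs

Suppose the agents change their step-size only at positive integer times $T_1,T_2,\dots$ with $T_{k+1}\ge2T_k$. With $T_0=-1$, let

$$
\alpha_t=1/T_k\qquad\text{for }T_{k-1}<t\le T_k. \tag{3}
$$

Every such schedule is nonincreasing, nonsummable and square summable, and none satisfies $t\alpha_t\to\infty$. We will see that, depending on the growth of $T_k$, feasibility is guaranteed almost surely, only in probability, or in neither sense.

## III. The Step-Size Criteria

### A. Main Result

Define

$$
A(s,u)\triangleq\sum_{t=s}^u\alpha_t,\qquad \ell_s\triangleq\frac{A(s,2s)}{\alpha_s},\qquad S_n(c)\triangleq\sum_{s=0}^n e^{-cA(s,2n)/\alpha_s}.
$$

The number $\ell_s$ measures, in units of the current step, how far the multipliers can move before the elapsed time doubles.

*Theorem 3.1:* Under Assumptions 2.1–2.3, the following hold.

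(a) $V_T\to0$ almost surely on every instance if and only if

$$
\sum_t\alpha_t=\infty\quad\text{and}\quad\sum_s e^{-c\ell_s}<\infty\ \text{ for all }c>0. \tag{4}
$$

(b) $V_T\to0$ in probability on every instance if and only if

$$
\lim_{n\to\infty}S_n(c)=0\ \text{ for all }c>0. \tag{5}
$$

If (4) or (5) fails, then on every network there is a counterexample to the corresponding convergence that is convex, satisfies Slater's condition, and has $p=1$ and $\mathrm w$ uniform on $[-1,1]$. In case (a), it has $\limsup_T V_T>0$ with probability at least $1/2$. □

### B. The Sharp Lower Bound on the Step-Size

We first record an estimate that helps to evaluate the criteria.

*Lemma 3.2:* For each $c>0$ there is $K_c$ such that, for all integers $a\ge0$ and all $L>0$,

$$
\sum_{s\ge a}\exp\Big(-c\,\frac{\max\{A(s,2s),L\}}{\alpha_s}\Big)\le K_c\Big(\frac{\alpha_a}{L}\Big)^2 .
$$

*Proof:* Split the indices into the intervals $I_k=\{s\ge a:2^{-k-1}<\alpha_s/\alpha_a\le2^{-k}\}$, $k\ge0$, and let $b_k=\sup I_k\le\infty$. For $s\in I_k$ we have $\ell_s\ge\frac12\min\{s,b_k-s\}$. Since $e^{-x}\le x^{-2}$ for $x>0$, the $s$-th term is at most

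$$
e^{-cL/(2\alpha_s)}e^{-c\ell_s/2}\le4^{-k}\Big(\frac{2\alpha_a}{cL}\Big)^2\big(e^{-cs/4}+e^{-c(b_k-s)/4}\big).
$$

The last factor has sum at most $2/(1-e^{-c/4})$ over $I_k$. Summing over $k$ proves the claim. ■

Taking $a=0$ shows that (4) holds whenever $\liminf t\alpha_t>0$. This covers the step-sizes of both [1] and [2]. With square summability, a much smaller lower bound suffices.

*Corollary 3.3:* (i) If $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\liminf t^{3/2}\alpha_t>0$, then $V_T\to0$ almost surely on every instance.

(ii) For every positive sequence $\omega_t=o(t^{-3/2})$, there are nonincreasing, nonsummable, square summable step-sizes with $\alpha_t\ge\omega_t$ for large $t$, and an instance on which $V_T$ does not tend to $0$ even in probability.

*Proof:* (i) There is $c_1>0$ such that $A(s,2s)\ge s\alpha_{2s}\ge c_12^{-j/2}$ whenever $2^j\le s<2^{j+1}$. By Lemma 3.2, these indices contribute at most $K_cc_1^{-2}\,2^j\alpha_{2^j}^2$ to $\sum_s e^{-c\ell_s}$. This is summable in $j$ by Cauchy condensation.

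(ii) Choose integers $s_k\ge4^k$, $k\ge1$, such that $s_{k+1}\ge s_k^3$ and $\omega_t\le2^{-k}t^{-3/2}$ for $t\ge s_k$. Set $\alpha_t=\frac12s_1^{-1/2}$ for $t\le s_1$, and

$$
\alpha_t=\min\Big\{2^{-k}s_k^{-3/2},\ \max\{t^{-1},\,2^{-k-1}s_{k+1}^{-1/2}\}\Big\},\qquad s_k<t\le s_{k+1}.
$$

This sequence is nonincreasing, is at least $\omega_t$ for $t>s_1$, and has $\alpha_{s_k}=2^{-k}s_k^{-1/2}\ge1/s_k$. Each block therefore contributes at least $1/2$ to $\sum\alpha_t$. Moreover, $\sum_{t>s_1}\alpha_t^2\le\sum_{t\ge1} t^{-2}+\sum_k4^{-k}$. Finally, $\ell_{s_k}\le2$, so $S_{s_k}(c)\ge e^{-2c}$ and (5) fails. ■

### C. Epoch Schedules

*Corollary 3.4:* For the schedule (3), let $M_k=T_k^2/T_{k+1}$. Then (4) holds if and only if $\sum_ke^{-cM_k}<\infty$ for all $c>0$, and (5) holds if and only if $M_k\to\infty$.

*Proof:* Both conditions are necessary because $\ell_{T_k}=1+M_k$. For $s$ in epoch $k$, we have $\ell_s\ge s/3$ if $s\le3T_k/4$, and $\ell_s\ge T_k-s+M_k/2$ otherwise. Epoch $k$ thus contributes $O(e^{-cT_{k-1}/3}+e^{-cM_k/2})$ to $\sum_se^{-c\ell_s}$, which proves the first equivalence.

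By Lemma 3.2 and dominated convergence, the terms of $S_n(c)$ with $A(s,2n)\ge1/2$ have a vanishing sum. Each epoch has total step at least $1/2$, so the other terms belong to the epoch containing $2n$ or to the preceding one. By the bound above, their sum vanishes if $M_k\to\infty$. ■

Thus $T_{k+1}\sim T_k^2/k$ guarantees almost sure feasibility, $T_{k+1}\sim T_k^2/\log k$ guarantees it only in probability, and $T_{k+1}=T_k^2$ guarantees neither.

## IV. Algorithm Analysis

Dividing $g_i$ and $\mu_i^t$ by $C>0$, and $f_i$ by $C^2$, preserves (2). In this section we therefore assume $\|g_i\|\le1$. Then each $\bar q_i$ and the function $F\triangleq-q/N$ are $1$-Lipschitz, and $F\ge-f^\star/N$ on the nonnegative orthant.

### A. One-Step Estimates

Let $\hat g_i^t=\mathbb E[g_i^t\mid\mathcal F^t]$ and define

$$
\bar\mu^t=\frac1N\sum_i\mu_i^t,\quad e_t^2=\frac1N\sum_i\|\mu_i^t-\bar\mu^t\|^2,\quad d^t=\frac{\bar\mu^{t+1}-\bar\mu^t}{\alpha_t},\quad \xi^t=\frac1N\sum_i(g_i^t-\hat g_i^t).
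$$

The $v_i^t$ have mean $\bar\mu^t$, and $\|\mu_i^{t+1}-v_i^t\|\le\alpha_t$. Hence $\|d^t\|\le1$ and $e_{t+1}\le\sigma e_t+\alpha_t$. Projection can only increase coordinates, so $\sum_ig_i^t\le Nd^t$ and

$$
V_T\le\frac NT\Big\|\sum_{t<T}d^t\Big\|. \tag{6}
$$

Set $\beta_0=\max\{e_0,\alpha_0/(1-\sigma)\}$ and $\beta_{t+1}=\sigma\beta_t+\alpha_t$. By induction, $\beta_t\ge e_t$ and $(1-\sigma)\beta_t\ge\alpha_t$. In particular, $\beta_t$ is nonincreasing. The next estimate is standard; compare [1, proof of Theorem 4.2].

*Lemma 4.1:* Let $D_t(y)=\|\bar\mu^t-y\|^2+e_t^2$. Almost surely, for all $t$ and all $y\ge0$,

$$
D_{t+1}(y)\le D_t(y)+2\alpha_t\big[F(y)-F(\bar\mu^t)+(\bar\mu^t-y)^\top\xi^t\big]+7\alpha_t\beta_t. \tag{7}
$$

*Proof:* Note that $D_t(y)=\frac1N\sum_i\|\mu_i^t-y\|^2$. Nonexpansiveness of the projection and double stochasticity give

$$
D_{t+1}(y)\le D_t(y)+\frac{2\alpha_t}N\sum_i(v_i^t-y)^\top g_i^t+\alpha_t^2 .
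$$

Since $g_i^t$ is a supergradient of $q_i(\cdot;w^t)$ at $v_i^t$, the vector $\hat g_i^t$ is a supergradient of $\bar q_i$ there. It follows that

$$
(v_i^t-y)^\top g_i^t\le\bar q_i(\bar\mu^t)-\bar q_i(y)+(\bar\mu^t-y)^\top(g_i^t-\hat g_i^t)+3\|v_i^t-\bar\mu^t\|.
$$

Average over $i$ and use $\frac1N\sum_i\|v_i^t-\bar\mu^t\|\le e_t\le\beta_t$. ■

### B. A Geometric Lemma

In the next lemma, $z(r)$ should be read as the position of a trajectory $r$ time units before its end, relative to the endpoint. A small relative error is allowed at every scale between $\rho$ and $R$. The conclusion does not depend on $R/\rho$.

*Lemma 4.2:* Let $\delta\in(0,1)$, $K=3^p$, $\eta=\delta^2 36^{-K}/11$ and $0<\rho\le R$. Let $z:[0,R]\to\mathbb R^p$ and $\phi:[0,R]\to\mathbb R$ be $1$-Lipschitz and vanish at $0$. Suppose that $\|z(R)\|\le\eta R$ and that, for all $0\le a\le b\le R$ and $u\in[0,R]$,

$$
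\|z(a)-z(u)\|^2\le\|z(b)-z(u)\|^2+2\int_a^b(\phi(u)-\phi(r))\,dr+\eta^2\,\hat b\max\{\hat b,u\}, \tag{8}
$$

where $\hat b=\max\{b,\rho\}$. Then $\|z(r)\|\le\delta r$ for all $r\in[\rho,R]$.

*Proof:* Suppose not. For $k=0,\dots,K$ let $\delta_k=6^{k-K}\delta$, so that $11\eta=\delta_0^2$. Let $\tau_k$ be the largest $r\in[\rho,R]$ with $\|z(r)\|\ge\delta_kr$. Then $\tau_K\le\dots\le\tau_0<R$ and $\|z(\tau_k)\|=\delta_k\tau_k$.

Fix $k$ and write $\tau=\tau_k$. The Lipschitz bound gives $\delta_k\tau\le\eta R+R-\tau$. Since $1+\delta_k\ge(1+\eta)^2$, we obtain $(1+\eta)\tau\le R$.

First, apply (8) with $(a,b,u)=(\tau,(1+\eta)\tau,0)$. By maximality of $\tau$ we have $\|z(b)\|\le\delta_kb$. Also, $2\int_a^b\phi\ge2\eta\tau\phi(\tau)-\eta^2\tau^2$. Therefore

$$
2\eta\tau\phi(\tau)\le\big[\delta_k^2(2\eta+\eta^2)+\eta^2+\eta^2(1+\eta)^2\big]\tau^2,
$$

and hence $\phi(\tau)\le(\delta_k^2+3\eta)\tau$.

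Second, we claim that $\phi(a)\le\phi(b)+\eta\tau$ for $0\le a\le b\le\tau$. Suppose $\Delta=\phi(a)-\phi(b)>0$, and let $b'$ be the first point after $a$ with $\phi(b')=\phi(b)$. The Lipschitz bound gives $\int_a^{b'}(\phi-\phi(b'))\ge\Delta^2/2$. Then (8) with $(a,b',b')$ gives $\Delta^2\le\eta^2\tau^2$, as claimed. Together with the first step, this yields

$$
-\eta\tau_k\le\phi\le(\delta_k^2+4\eta)\tau_k\qquad\text{on }[0,\tau_k].
$$

Third, let $j>k$ and apply (8) with $a=0$, $b=\tau_j$ and $u\in\{\tau_j,\tau_k\}$. In both cases the last two terms of (8) sum to at most $(2\delta_k^2+11\eta)\tau_j\tau_k\le3\delta_k^2\tau_j\tau_k$. The choice $u=\tau_j$ gives $\|z(\tau_j)\|^2\le3\delta_k^2\tau_j\tau_k$. The choice $u=\tau_k$ then gives

$$
2z(\tau_j)^\top z(\tau_k)\le\|z(\tau_j)\|^2+3\delta_k^2\tau_j\tau_k\le6\delta_k^2\tau_j\tau_k\le\|z(\tau_j)\|\,\|z(\tau_k)\|.
$$

The $3^p+1$ unit vectors $z(\tau_k)/\|z(\tau_k)\|$ thus have pairwise distances at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives a contradiction. ■

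### C. Ergodic Primal Feasibility

We now turn Lemma 4.2 into a pathwise bound on the unweighted sum in (6).

*Proposition 4.3:* Let $\delta,\eta$ be as in Lemma 4.2 and $\theta=\eta^2/45$. For each $s_0$ there is a deterministic $R_0$ with the following property. Let $n>s_0$ and $r_s=A(s,2n)$. If $r_{s_0}\ge R_0$ and

$$
\alpha_s\le\frac{1-\sigma}2\theta r_s,\qquad\max_{s\le v\le2n}\Big\|\sum_{t=s}^v\alpha_t\xi^t\Big\|\le\theta r_s\qquad\text{for all }s_0\le s\le n, \tag{9}
$$

then $\|\sum_{t=s_0}^{n-1}d^t\|\le\delta(3n+2)$.

*Proof:* Take $R_0\ge\beta_{s_0}/\theta$. For $s_0\le s\le n$, (9) gives $r_{s+1}\ge\frac{1+\sigma}2r_s$. If $\beta_s\le\theta r_s$, then $\beta_{s+1}\le\frac{1+\sigma}2\theta r_s\le\theta r_{s+1}$. By induction, $\beta_s\le\theta r_s$ throughout this range.

Put $r_{2n+1}=0$, $R=r_{s_0}$ and $\rho=r_n$. Let $z$ and $\varepsilon$ be the piecewise linear functions on $[0,R]$ with $z(r_t)=\bar\mu^t-\bar\mu^{2n+1}$ and $\varepsilon(r_t)=e_t^2$. Let $\xi(r)=\xi^t$ on $(r_{t+1},r_t)$, and set

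$$
\phi(r)=F(\bar\mu^{2n+1}+z(r))-F(\bar\mu^{2n+1}).
$$

Both $z$ and $\phi$ are $1$-Lipschitz and vanish at $0$.

To verify (8), fix $a,b,u$ and put $\psi(r)=\|z(r)-z(u)\|^2+\varepsilon(r)$. Then $\psi(r_t)=D_t(y)$ for $y=\bar\mu^{2n+1}+z(u)\ge0$. On $(r_{t+1},r_t)$, the function $\psi$ is quadratic with $0\le\psi''\le2$, so $\psi'$ differs from its mean by at most $\alpha_t$. By (7) and $\|\xi^t\|\le2$, on this interval

$$
\psi'(r)\ge2(\phi(r)-\phi(u))-2(z(r)-z(u))^\top\xi(r)-14\beta_t. \tag{10}
$$

Let $s$ be the largest index in $[s_0,n]$ with $r_s\ge b$. Then $r_s\le2\hat b$, and only indices $t\ge s$ occur on $[0,b]$. On that interval,

$$
\beta_t\le2\theta\hat b,\qquad0\le\varepsilon\le4\theta^2\hat b^2,\qquad\Big\|\int_r^{r_s}\xi\Big\|\le2\theta\hat b.
$$

With $m=\max\{\hat b,u\}$, integration by parts gives

$$
\Big|\int_a^b(z(r)-z(u))^\top\xi(r)\,dr\Big|\le2\theta\hat b(2m+\hat b)\le6\theta\hat bm.
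$$

Integrating (10) now proves (8) with $(12+28+4)\theta=44\theta$ in place of $\eta^2$.

The case $(a,b,u)=(0,R,R)$ gives

$$
\|z(R)\|^2\le2R\big(F(\bar\mu^{s_0})+f^\star/N\big)+44\theta R^2.
$$

Since $F(\bar\mu^{s_0})\le F(\bar\mu^0)+A(0,s_0)$, a large deterministic $R_0$ ensures $\|z(R)\|\le\eta R$. Lemma 4.2 then yields $\|z(r_t)\|\le\delta r_t$ for $s_0\le t\le n$.

Finally, summation by parts gives

$$
\sum_{t=s_0}^{n-1}d^t=\frac{z(r_n)}{\alpha_{n-1}}-\frac{z(r_{s_0})}{\alpha_{s_0}}-\sum_{t=s_0+1}^{n-1}\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)z(r_t).
$$

The differences in parentheses are nonnegative. Using $\|z(r_t)\|\le\delta r_t$ and $r_t-r_{t+1}=\alpha_t$, we bound the norm by $\delta(n-s_0+2r_n/\alpha_{n-1})\le\delta(3n+2)$. ■

*Proof of Theorem 3.1, sufficiency:* Fix $\delta$, take $\theta$ as above and let $\nu=\theta/(2\sqrt p)$. Given $\mathcal F^t$, each coordinate $\xi_j^t$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma and $\alpha_t\le\alpha_s$, the processes

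$$
\exp\Big(\pm\frac\nu{\alpha_s}\sum_{t=s}^v\alpha_t\xi_j^t-\frac{\nu^2}{\alpha_s}A(s,v)\Big),\qquad v\ge s,
$$

are supermartingales with mean at most $1$. The maximal inequality gives, for every $L>0$,

$$
\mathbb P\Big(\exists v\ge s:\Big\|\sum_{t=s}^v\alpha_t\xi^t\Big\|>\frac\theta2\big(A(s,v)+L\big)\Big)\le2p\,e^{-\nu^2L/\alpha_s}. \tag{11}
$$

Assume (4) and take $L=A(s,2s)$. By the Borel–Cantelli lemma and $\ell_s\to\infty$, there is almost surely an $s_0$ such that (9) holds for every $n>s_0$. Also $A(s_0,2n)\to\infty$. Proposition 4.3 gives $\limsup_n\frac1n\|\sum_{t<n}d^t\|\le3\delta$. Letting $\delta\to0$ along a sequence, we obtain

$$
\frac1T\sum_{t<T}d^t\to0\quad\text{almost surely.} \tag{12}
$$

Assume instead (5), and take $s_0=0$ and $L=A(s,2n)$. Since $\min_{s\le n}A(s,2n)/\alpha_s\to\infty$, the deterministic hypotheses of Proposition 4.3 hold for large $n$. By (11), the remaining one fails with probability at most $2pS_n(\nu^2)\to0$. Hence the convergence in (12) holds in probability.

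In both cases, (6) completes the proof. ■

### D. Ergodic Optimality

For square summable step-sizes, the same criterion also controls the cost.

*Theorem 4.4:* Suppose that (4) holds, $\sum\alpha_t^2<\infty$, and $q$ has a maximizer on the nonnegative orthant, as it does under Slater's condition. Then, almost surely,

$$
\frac1T\sum_{t<T}\sum_if_i(x_i^t;w^t)\to q^\star\le f^\star .
$$

*Proof:* The recursion for $\beta_t$ gives $\sum\beta_t^2<\infty$, so $e_t\to0$ and $\sum\alpha_t\beta_t<\infty$. For each maximizer $y$, (7) shows that

$$
D_t(y)+2\sum_{s<t}\alpha_s(F(\bar\mu^s)-F(y))+7\sum_{s\ge t}\alpha_s\beta_s
$$

is a nonnegative supermartingale. Apply the convergence theorem to a countable dense set of maximizers. Almost surely, $\|\bar\mu^t-y\|$ converges for every maximizer $y$, and $\limsup_t q(\bar\mu^t)=q^\star$. Some cluster point $\mu^\infty$ is therefore a maximizer, and $\bar\mu^t$ and all $v_i^t$ converge to it. Consequently

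$$
\sum_if_i(x_i^t;w^t)=\sum_iq_i(\mu^\infty;w^t)-(\mu^\infty)^\top\sum_ig_i^t+o(1).
$$

The functions $q_i(\cdot;w)$ are $1$-Lipschitz, so the strong law holds simultaneously at all multipliers. The first term thus averages to $q^\star$. In each coordinate where $\mu^\infty$ is positive, the projections are eventually inactive and $\sum_ig_i^t$ agrees with $Nd^t$. By (12), the second term averages to zero. ■

## V. Counterexample

We now prove necessity. On an arbitrary network, let $\mathrm w$ be uniform on $[-1,1]$ and give every agent the data

$$
X_i=[-1,1],\qquad f_i(x;w)=-mx+\alpha_0[\,|x|-\kappa\,]_+,\qquad g_i(x;w)=x+w, \tag{13}
$$

where $m>0$ and $0<\kappa\le1/10$. This problem is convex, and $x=-1$ is a Slater point. With equal initial multipliers, all agents follow the same trajectory.

Write $Y^t=\mu_i^t-m$. With $\operatorname{sgn}0=0$, we select the minimizer

$$
x^t=\begin{cases}-\kappa\operatorname{sgn}Y^t,&|Y^t|\le\alpha_0,\\-\operatorname{sgn}Y^t,&|Y^t|>\alpha_0.\end{cases}
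$$

Then $V_T=N[G_T]_+$, where $G_T=\frac1T\sum_{t<T}(x^t+w^t)$.

If $\sum\alpha_t<\infty$, take $\mu_i^0=0$ and $m=2\alpha_0+2\sum\alpha_t$. Then $x^t=1$ for all $t$, and $G_T\to1$ almost surely. This settles both parts of Theorem 3.1 for summable step-sizes.

From now on, assume $\sum\alpha_t=\infty$ and take $\mu_i^0=m=3\alpha_0$. Consider the recursion

$$
Y^{t+1}=Y^t+\alpha_t(x^t+w^t),\qquad Y^0=0.
$$

Each step has length at most $2\alpha_0$, and no step points away from zero when $|Y^t|>\alpha_0$. Thus $|Y^t|\le3\alpha_0$, so the projection is never active and this recursion describes the algorithm. In particular, the processes $\{G_T\}$ and $\{-G_T\}$ have the same law.

Say that the run is *stuck on $[s,u]$* if $Y^s,\dots,Y^u$ are all positive or all negative. In that case $|\sum_{t=s}^ux^t|\ge\kappa(u-s+1)$. The next lemma shows that a short burst of noise can leave the run stuck for a long time.

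*Lemma 5.1:* Let $c>0$ and $\kappa=\min\{c,1\}/10$. There are $c'>0$, $a_0$ and a summable sequence $\gamma_s\ge0$ such that, for every $a\ge a_0$, every set $\mathcal S$ of integers $s\ge a$ and all integers $u_s\ge2s$,

$$
\mathbb P\big(\text{stuck on }[s,u_s]\text{ for some }s\in\mathcal S\ \big|\ \mathcal F^{\lfloor a/2\rfloor}\big)\ge\tfrac23\big(1-e^{-c'Z}\big),
$$

where $Z=\sum_{s\in\mathcal S}e^{-cA(s,u_s)/\alpha_s}-\sum_{s\ge a}\gamma_s$.

*Proof:* Put $\lambda_s=A(s,u_s)/\alpha_s\ge1$ and

$$
\gamma_s=e^{-cs}+\exp\big(-c\max\{A(s,2s),\alpha_0/4\}/\alpha_s\big).
$$

This sequence is summable by Lemma 3.2. Delete from $\mathcal S$ the indices with $\lambda_s>s$ or $A(s,u_s)>\alpha_0/4$. Each deleted index has $e^{-c\lambda_s}\le\gamma_s$, so the remaining set, still called $\mathcal S$, satisfies $\sum_{\mathcal S}e^{-c\lambda_s}\ge Z$.

For $s\in\mathcal S$, let $h_s=\kappa\lambda_s+\sqrt{\lambda_s}$ and $k_s=\lceil4h_s\rceil$. Then $\alpha_sh_s\le\alpha_0/2$, and $k_s\le s/2$ if $a_0$ is large. Since $4\kappa\ln8<c$, we have $8^{-k_s}\ge2c'e^{-c\lambda_s}$ for some $c'>0$ depending only on $c$.

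First, we displace the multiplier. Consider the window $J_s=\{s-k_s,\dots,s-1\}$. Let $\zeta$ be the sign of $Y^{s-k_s}$, taken to be $1$ if that value is zero. The event

$$
B_s=\{\zeta w^t\ge1/2\text{ for all }t\in J_s\}
$$

has probability $4^{-k_s}$ given $\mathcal F^{s-k_s}$. On $B_s$, each step in the window either increases $\zeta Y$ by at least $\alpha_s/4$, or starts with $\zeta Y>\alpha_0$ and ends with $\zeta Y\ge\alpha_0/2$. Hence $B_s$ implies $|Y^s|\ge\alpha_sh_s$.

Second, we select disjoint windows. For $k=1,2,\dots$ in turn, select a maximal family of windows of length $k$ that are disjoint from each other and from those already selected. Every window meets a selected window of no greater length. A selected window $J_j$ meets at most $2k\le2^k$ windows of any given length $k\ge k_j$. Therefore

$$
2c'Z\le\sum_{s\in\mathcal S}8^{-k_s}\le\sum_{j\text{ selected}}\ \sum_{k\ge k_j}4^{-k}\le2\sum_{j\text{ selected}}4^{-k_j}.
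$$

The selected windows start no earlier than $a/2$. By conditioning on them in chronological order, we see that, given $\mathcal F^{\lfloor a/2\rfloor}$, some $B_j$ occurs with probability at least $1-e^{-c'Z}$.

Third, we show that the displacement persists. Stop at the first $s\in\mathcal S$ with $|Y^s|\ge\alpha_sh_s$, and suppose by symmetry that $Y^s>0$. The sum $\sum_{t=s}^{u_s}\alpha_tw^t$ has conditional variance at most $\alpha_s^2\lambda_s/3$. By Kolmogorov's inequality, with conditional probability at least $2/3$, all its partial sums have modulus less than $\alpha_s\sqrt{\lambda_s}$.

On this event, suppose that $v\in(s,u_s]$ is the first time with $Y^v\le0$. The total movement of $Y$ on $[s,u_s]$ is at most $2A(s,u_s)\le\alpha_0/2$. Thus $0<Y^t\le\alpha_0$ and $x^t=-\kappa$ for $s\le t<v$. It follows that

$$
Y^v>\alpha_sh_s-\kappa A(s,u_s)-\alpha_s\sqrt{\lambda_s}=0,
$$

a contradiction. The run is therefore stuck on $[s,u_s]$. ■

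*Proof of Theorem 3.1, necessity:* (a) Suppose $\sum_se^{-c\ell_s}=\infty$. Apply Lemma 5.1 with $\mathcal S=\{a,a+1,\dots\}$ and $u_s=2s$, so that $Z=\infty$. Let $H$ be the event that the run is stuck on $[s,2s]$ for infinitely many $s$. Letting $a\to\infty$ gives $\mathbb P(H\mid\mathcal F^t)\ge2/3$ for every $t$, so $\mathbb P(H)=1$ by Lévy's zero–one law.

On $H$, the time averages of $x^t$ do not tend to zero. Those of $w^t$ do so almost surely. Hence $\limsup|G_T|>0$ almost surely, and symmetry gives $\mathbb P(\limsup G_T>0)\ge1/2$.

(b) Suppose $S_n(c)\ge3\epsilon>0$ for infinitely many $n$. Choose $a\ge a_0$ with $\sum_{s\ge a}\gamma_s\le\epsilon$. The first $a$ terms of $S_n(c)$ tend to zero because $\sum\alpha_t=\infty$. So, for infinitely many $n$, Lemma 5.1 applies with $\mathcal S=\{a,\dots,n\}$, $u_s=2n$ and $Z\ge\epsilon$. For these $n$,

$$
\mathbb P\Big(\Big|\sum_{t=n}^{2n}x^t\Big|\ge\kappa n\Big)\ge\tfrac23(1-e^{-c'\epsilon}).
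$$

Thus $G_T$ does not tend to zero in probability. By symmetry, neither does $[G_T]_+$. ■

## VI. Conclusions

For i.i.d. data, bounded constraint functions and fixed connected networks, we characterized the deterministic nonincreasing step-sizes for which the distributed stochastic dual subgradient method is ergodically feasible on every feasible problem. Apart from summable steps, the only obstruction is a drop in the step-size that leaves too little time to undo a random displacement of the multipliers. Among nonincreasing Robbins–Monro step-sizes, a lower bound of order $t^{-3/2}$ excludes this obstruction, and no smaller order does. Convergence rates and nonmonotone step-sizes are not addressed here.
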